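# When Is the Covariance All That Leaks? Optimal Membership Inference on Exact Contingency Tables

Claude

*Autonomous unpublished manuscript*

## Abstract

For independent coordinates, Azize and Basu express the membership leakage of an empirical mean through the Mahalanobis distance of the target. Published statistics are often exact counts of dependent attributes and of their conjunctions, which that analysis does not cover. We determine the optimal attack on any collection of contingency tables of bounded order, released without noise, with $d=O(n)$ counts on $n$ records. The population may have arbitrary latent structure, provided every attribute keeps some independent randomness. The covariance score approximates the log-likelihood ratio if and only if a fourth-moment condition on pairs of records holds. In that case it gives the whole optimal trade-off curve for all but a vanishing fraction of targets. The main tool is an entropic central limit theorem on the integer lattice that needs only linearly many samples. Without the residual randomness, the Mahalanobis formula fails. For $n/d$ larger than every power of $\log n$, we find the worst-case leakage over all populations, which is asymptotically $\sqrt{\log n/\log(n/d)}$ times the largest Mahalanobis prediction.

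## 1 INTRODUCTION

A Membership Inference (MI) attack decides from a published statistic whether a given person contributed to it. The first attacks targeted exact allele counts (Homer et al., 2008). Sankararaman et al. (2009) found their optimal power for independent attributes, and Dwork et al. (2015) made them robust to noise. Azize and Basu (2025) fixed the target and identified its Mahalanobis distance as the quantity that governs the leakage. They also assume independent coordinates. They expect the same formula to hold under dependence, given further technical conditions, and leave this open.

Dependence cannot be avoided once attributes are cross-tabulated, since overlapping tables are dependent even when the attributes are not. Tables admit strong reconstruction attacks (Kasiviswanathan et al., 2010), and modelling dependence improves MI attacks (Oakley et al., 2026). Bounding the power of *every* attack is harder. Murakonda et al. (2021) derive a trade-off for Bayesian networks by fitting a Gaussian to two moments of a score. Leemann et al. (2023) and Michel et al. (2026) treat a mean of gradients as Gaussian. Neither step is justified by the central limit theorem when $d$ is comparable to $n$. Exact counts also carry arithmetic information that a Gaussian approximation discards. This leads to two questions.

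> *When does the Mahalanobis distance determine the leakage of exact, dependent counts?*
>
> *How much more can such counts reveal when it does not?*

**Our contributions** are as follows (see Table 1).

1. *The optimal attack on exact tables.* Under arbitrary latent dependence, we give a necessary and sufficient condition for the covariance score to approximate the log-likelihood ratio. We deduce the optimal target-dependent trade-off (Theorem 3.1). The tables may overlap in any pattern.

2. *A lattice central limit theorem with linearly many samples.* The entropy of the tables equals that of the matching Gaussian up to $o(d)$, for $n\ge d/\tau$ with any fixed $\tau$ (Theorem 3.2).

3. *The sharp worst case.* We compute the largest average leakage of $d$ exact counts over all populations, including its constant. A polynomial-time attack attains it (Theorem 4.1).

4. *Fitted models.* We obtain the white-box leakage of maximum likelihood log-linear models, including Ising models on arbitrary graphs (Section 5).

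**Table 1:** Leakage scores. A score $m$ corresponds to the advantage $2\Phi(\sqrt m/2)-1$.

| Setting | Regime | Score |
|---|---|---|
| Independent coordinates (Azize and Basu) | $d\asymp n$ | $\frac1n\sum_j (x_j-\mu_j)^2/\sigma_j^2$ |
| Exact tables and fitted models, under Theorem 3.1 | $d=O(n)$ | $\frac1n (x-\mu)^\top\Sigma^{-1}(x-\mu)$ |
| Worst population | $n/d=(\log n)^{\omega(1)}$ | $\frac dn\cdot\frac{\log n}{\log(n/d)}$ |
| Worst population | $n=o(d\log d/\log\log d)$ | $\infty$ |

## 2 MEMBERSHIP INFERENCE GAMES

### 2.1 Fixed-target Game for Tables

A record is a vector $Z\in\{0,1\}^p$ drawn from a population $\mathcal D$. Let $\mathcal T$ be a family of $d\geq1$ nonempty subsets of $[p]$, each of size at most $k$, closed under taking nonempty subsets. Write $Z^A=\prod_{j\in A}Z_j$ and $X=(Z^A)_{A\in\mathcal T}$. The mechanism releases
$$S_n=X_1+\dots+X_n\in\mathbb Z^d .$$
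By inclusion–exclusion, this is equivalent to releasing the contingency table of every $A\in\mathcal T$. The case $k=1$ is the empirical mean.

We use the fixed-target game of Ye et al. (2022) and Azize and Basu (2025), and identify a target with its feature vector $x$. Under $H_0$ the release is $S_n$. Under $H_1$ it is $S_{n-1}+x$. The adversary knows $\mathcal D$ and $x$.

### 2.2 Optimal Adversaries and Leakage

For $x$ in the support of $X$, the likelihood ratio is
$$L_n(s;x)=\frac{\Pr(S_{n-1}+x=s)}{\Pr(S_n=s)}.$$
The *trade-off function* $\mathrm{Pow}_n(\alpha,x)$ is the largest power of a randomised test of level $\alpha$. The *leakage* is the optimal advantage,
$$\xi_n(x)=\mathrm{TV}(S_{n-1}+x,S_n)=\sup_\alpha\{\mathrm{Pow}_n(\alpha,x)-\alpha\}.$$

## 3 TARGET-DEPENDENT LEAKAGE OF EXACT TABLES

**Notation and asymptotic regime.** Fix $k\geq 1$, $\delta\in(0,1/2]$ and $\tau>0$. We let $n\to\infty$ with $d\le\tau n$, while $p$, $\mathcal T$ and $\mathcal D$ vary freely with $n$. Let $\mu$ and $\Sigma$ be the mean and covariance of $X$. We write $H$ for entropy, $h$ for differential entropy, and $\Phi$ for the standard normal distribution function.

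**Assumption on the population.** Each individual has a latent frequency vector $f\in[\delta,1-\delta]^p$, whose law is arbitrary. Given $f$, the attributes $Z_j$ are independent $\mathrm{Bernoulli}(f_j)$.

Any population satisfies this assumption once each bit is misrecorded independently with probability $\delta$. So do admixture and hidden Markov models with emission probabilities in $[\delta,1-\delta]$. The assumption makes $\Sigma$ invertible. Define
$$K(x,x')=\tfrac1n(x-\mu)^\top\Sigma^{-1}(x'-\mu),\qquad m(x)=K(x,x),\qquad \Delta_n=\frac{n^2}{d}\,\mathbb E K(X,X')^4,$$
where $X'$ is an independent copy of $X$. Then $m(x)$ is the leakage score of Azize and Basu with the full covariance matrix, and $\mathbb Em(X)=d/n$. Their covariance score is
$$\ell_n(s;x)=(x-\mu)^\top\Sigma^{-1}(s/n-\mu)-m(x)/2.$$

**Main result.** Let $X^\star$ be a target drawn from the population, independently of $S_n$.

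**Theorem 3.1 (Leakage of exact tables).** *Under the assumption above, $\Delta_n\to0$ if and only if*
$$\mathbb E\big|L_n(S_n;X^\star)-e^{\ell_n(S_n;X^\star)}\big|=o\big(\sqrt{d/n}\big).\tag{1}$$
*Both statements always hold when $d=o(n)$. Whenever they hold,*
$$\mathbb E\sup_{\alpha}\Big|\mathrm{Pow}_n(\alpha,X^\star)-\Phi\big(\Phi^{-1}(\alpha)+\sqrt{m(X^\star)}\big)\Big|=o\big(\sqrt{d/n}\big),\tag{2}$$
*and thresholding $\ell_n$ attains this power with the same error. In particular, for all but a vanishing fraction of targets,*
$$\xi_n(x)=2\Phi\big(\sqrt{m(x)}/2\big)-1+o\big(\sqrt{d/n}\big).$$

**Theorem 3.2 (Entropic limit theorem).** *Under the same assumption, if $\Delta_n\to0$ then*
$$H(S_n)=\tfrac12\log\det(2\pi e\,n\Sigma)+o(d).$$

*Proof sketch.* The information that $S_n$ holds about one record is $H(S_n)-H(S_{n-1})$. Theorem 3.2 and concavity bound it by $(1+o(1))d/2n$. The covariance score already extracts that much, which forces (1).

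The difficulty in Theorem 3.2 is that a record has only $p$ random bits, while there can be order $p^k$ counts, each known exactly. We condition on all attributes but one. The counts involving that attribute are then linear in $n$ independent bits, and for most attributes they are few. Fourier analysis controls their law, though only up to an exponential factor. A signed kernel with small total mass turns this crude control into a sharp comparison between the exact counts and slightly noisy ones. The chain rule combines the attributes, and a score identity handles the noisy sum. Appendix B contains the proofs.

**Meaning of the condition.** When $d\asymp n$, the condition $\Delta_n\to0$ is equivalent to $\max_{2\le i\le n}|K(X_1,X_i)|\to0$ in probability (Appendix B.5). It says that a typical individual has no close relative in the sample, as measured by $K$.

**Proposition 3.3.** *If $f$ takes at most $M$ values, then $\Delta_n=O(Md/n^2)$. There are populations with $d=n$ and $M=2n$ for which $\Delta_n\not\to0$.*

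Thus (2) holds for every mixture of $o(n)$ product populations with frequencies in $[\delta,1-\delta]$. For independent attributes with frequencies $f_j$, the score of a record $z$ is
$$\frac1n\sum_{A\in\mathcal T}\prod_{j\in A}\frac{(z_j-f_j)^2}{f_j(1-f_j)},$$
so cross-tabulation multiplies the contributions of rare traits. For the uniform population, bit flips make all targets equivalent, and (2) holds for every target with $m=d/n$.

**Connection to the tracing literature.** For $k=1$ and constant $f$, we recover the curve of Sankararaman et al. (2009). Azize and Basu state their result for each fixed target. Ours allows dependence but may exclude a vanishing fraction of targets.

**Connection to limit theorems.** Gavalakis and Kontoyiannis (2021) prove the entropic lattice limit theorem in dimension one. High-dimensional local limit theorems (Barvinok and Hartigan, 2010; Kuperberg et al., 2017) give finer, pointwise estimates under stronger hypotheses. The general theorem of Kuperberg et al. requires symmetry and at least $d^6$ samples. Gaussian approximation in total variation should not be expected in our regime. For Gaussian Gram matrices, where $d\asymp p^2$, it requires $n\gg d^{3/2}$ (Bubeck et al., 2016).

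## 4 IMPACT OF UNRESTRICTED DEPENDENCE

Now let $X$ have any distribution $\mathcal D$ on $\{0,1\}^d$. This covers any $d$ counting queries on any population. Since $\mathbb Em(X)\le d/n$ (with a pseudo-inverse if needed), the Mahalanobis formula predicts an average leakage of at most $\sqrt{d/(2\pi n)}$.

**Theorem 4.1 (Worst-case leakage).** *Let $d\to\infty$.*

*(a) If $\log(n/d)/\log\log n\to\infty$, then*
$$\sup_{\mathcal D}\ \mathbb E\,\xi_n(X^\star)=(1+o(1))\sqrt{\frac d{2\pi n}\cdot\frac{\log n}{\log(n/d)}}.$$

*(b) If $n=o(d\log d/\log\log d)$, the supremum tends to $1$.*

*Both values are asymptotically attained by explicit populations and polynomial-time attacks.*

*Proof sketch.* An attack on a sum of $n$ records gives a stronger attack on a sum of $t<n$ records. Every doubling of $t$ therefore costs entropy, and the total is at most about $\frac d2\log n$. Adding up these costs gives the upper bound. For the lower bound, a coin-weighing construction packs the counts of $d\log n/\log(n/d)$ types of individuals into $d$ sums.

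For $n=d^\gamma$ with $\gamma>1$, dependence can multiply the advantage by $\sqrt{\gamma/(\gamma-1)}$ and no more. For $d\ll n\ll d\log d/\log\log d$, the leakage can tend to one while the Mahalanobis prediction tends to zero. Some assumption on the population is therefore necessary in Theorem 3.1.

**Relation to the privacy onion effect.** Deleting exposed individuals can expose others (Carlini et al., 2022). Our upper bound has to control this cascade. Under Poisson sampling, repeatedly deleting every type whose Kullback–Leibler leakage exceeds $\beta$ removes population mass $O(d\log n/(n\beta))$ in total (Appendix B.6, Step 2).

## 5 BEYOND TABLES: FITTED LOG-LINEAR MODELS

The log-linear model with interactions $\mathcal T$ consists of the distributions proportional to $\exp(\sum_{A\in\mathcal T}\theta_Az^A)$. For $k=2$ these are Ising models. The maximum likelihood fit, taken in the closure of the model, is the maximum entropy distribution whose tables match the empirical ones. The fit and $S_n$ thus determine each other, and releasing either gives the same MI game.

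**Corollary 5.1.** *Theorem 3.1 holds verbatim for the release of the exact maximum likelihood fit. The population need not belong to the model.*

This is a class of Z-estimators, for which Azize and Basu proposed a score based on influence functions. Here the influence function is an invertible linear image of $x-\mu$. Hence $n\,m(x)$ is its squared Mahalanobis norm with respect to its own covariance.

## 6 CONCLUSION & FUTURE WORK

With residual randomness in the attributes and no close relatives in the sample, the covariance attack is asymptotically optimal against exact tables. Without residual randomness, the leakage can be larger, by the factor in Theorem 4.1. Our proof gives no useful rate, keeps $k$ and $\delta$ fixed, and does not cover adversarially chosen targets. The optimal curve when $\Delta_n\not\to0$ remains open.

## A OUTLINE OF THE APPENDIX

Section B.1 lists standard tools. Section B.2 proves Theorem 3.2 from three lemmas, which are proved in Section B.3. Sections B.4 and B.5 prove Theorem 3.1 and Proposition 3.3. Sections B.6 and B.7 prove Theorem 4.1.

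Constants $c,C>0$ may change between lines and depend only on $k,\delta,\tau$ unless stated otherwise. We write $|\cdot|$ for the Euclidean norm, $\|t\|$ for the distance from $t$ to $\mathbb Z$, and $G$ for an independent standard Gaussian vector.

## B MISSING PROOFS

### B.1 Background

**(F1)** For i.i.d. summands, $I(X_1;S_n)=H(S_n)-H(S_{n-1})$. This is nonincreasing in $n$ by data processing (Kaimanovich and Vershik, 1983).

**(F2)** An integer vector with covariance $\Gamma$ has entropy at most $\frac12\log\det(2\pi e(\Gamma+I/12))$. This follows by adding a uniform point of the unit cube.

**(F3)** If $Y$ is centred, with covariance $\Gamma\succeq I$ and smooth positive density $P$, the Gaussian logarithmic Sobolev inequality (Gross, 1975) gives
$$\tfrac12\log\det(2\pi e\Gamma)-h(Y)\le\tfrac12\mathbb E|Y+\Gamma\nabla\log P(Y)|^2.$$

**(F4)** A sum of independent centred variables $U_i$ with total variance $v$ is within $C\sum\mathbb E|U_i|^3/v$ of $\mathcal N(0,v)$ in the Wasserstein distance $W_1$ (Goldstein, 2010). By taking limits, the distance is at most $Cb$ for a centred compound Poisson variable with jumps bounded by $b$.

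**(F5)** A polynomial $q$ of degree at most $k$ in independent bits with means in $[\delta,1-\delta]$ satisfies $\mathbb Eq^4\le C(\mathbb Eq^2)^2$ (O'Donnell, 2014, Chapter 10).

**(F6)** Let $N(t)=(N_y(t))_y$ be finitely many independent Poisson processes. A bounded function $g(N(\lambda))$ has an orthogonal chaos expansion $\sum_jg_j$ (Last and Penrose, 2017, Chapter 18). It satisfies
$$g_1=\sum_y\mathbb E[g(N(\lambda)+e_y)-g(N(\lambda))]\,\big(N_y(\lambda)-\mathbb EN_y(\lambda)\big),$$
and $\operatorname{Var}\mathbb E[g\mid N(t)]=\sum_{j\ge1}(t/\lambda)^j\,\mathbb Eg_j^2$ for $t\le\lambda$.

### B.2 Proof of the Entropic Limit Theorem, Theorem 3.2

Let $D_A$ be the number of members of $\mathcal T$ containing $A$. Counting pairs gives $\sum_{A\in\mathcal T}D_A\le2^kd$.

**Step 1: Covariance bounds and the upper bound.** Apply Lemma B.1 conditionally on $f$ to $t\langle\theta,X-\mu\rangle$, and let $t\to0$. This gives $\Sigma\succeq c\operatorname{diag}(1/D_A)$. Hence, for all $x,x'\in\{0,1\}^d$,
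$$\operatorname{tr}\Sigma^{-1}\le Cd,\qquad |K(x,x')|\le Cd/n.\tag{3}$$
By (F2), $H(S_n)\le\frac12\log\det(2\pi en\Sigma)+O(d/n)$. It remains to prove the lower bound.

**Step 2: Discarding a few counts.** Put $\kappa=1/(k+2)$. Call an attribute *light* if it belongs to at most $n^{1-\kappa}$ members of $\mathcal T$. Let $\mathcal T'$ consist of the sets $A\in\mathcal T$ that contain a light attribute and satisfy $D_A\le\log^2n$.

At most $2^kd/\log^2n$ sets fail the second condition. At most $k\tau n^\kappa$ attributes are not light, so at most $Cn^{k\kappa}$ sets fail the first. If any set fails the first, then $d>n^{1-\kappa}=n^{(k+1)\kappa}$. Therefore
$$|\mathcal T\setminus\mathcal T'|=o(d/\log n).\tag{4}$$

Write $S_A$ for the coordinates of $S_n$, and $S'=(S_A)_{A\in\mathcal T'}$. For $A\in\mathcal T'$ and a noise level $\sigma>0$, define
$$\omega_A=\sqrt{D_A/n},\qquad Y_A=\omega_AS_A+\sigma G_A,\qquad e_A=\tfrac12\log(2\pi e\sigma^2)-\log\omega_A.$$
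For light $j$, let $\mathcal J_j=\{A\in\mathcal T':j\in A\}$. Let $\mathcal F_j$ be the $\sigma$-field generated by the latent vectors and by all attributes other than $j$, for all $n$ records.

**Step 3: Comparing exact and noisy counts.** Fix $\varepsilon>0$. Lemma B.2 provides a fixed $\sigma$ such that, for large $n$ and every light $j$,
$$H(S_{\mathcal J_j}\mid Y_{\mathcal J_j},\mathcal F_j)\ge\sum_{A\in\mathcal J_j}(e_A-\varepsilon).\tag{5}$$

We also need an upper bound. Let $\gamma_s$ denote the density of $\mathcal N(0,sI)$. The weights $\omega_A\gamma_{\sigma^2}(Y_A-\omega_At)$, for $t\in\mathbb Z$, sum to at most $1+\omega_A/\sigma$. Bounding entropy by cross-entropy against the normalised weights gives, for large $n$,
$$H(S_A\mid Y_A)\le e_A+\log(1+\omega_A/\sigma)\le e_A+\varepsilon.\tag{6}$$

Partition $\mathcal T'$ into sets $\mathcal E_j\subseteq\mathcal J_j$ indexed by the light attributes. Counts outside $\mathcal J_j$ are $\mathcal F_j$-measurable, and their noises are independent of everything else. The chain rule, followed by further conditioning, gives
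$$\begin{aligned}
H(S'\mid Y)&\ge\sum_jH(S_{\mathcal E_j}\mid S_{\mathcal J_j\setminus\mathcal E_j},Y_{\mathcal J_j},\mathcal F_j)\\
&\ge\sum_j\Big[H(S_{\mathcal J_j}\mid Y_{\mathcal J_j},\mathcal F_j)-\sum_{A\in\mathcal J_j\setminus\mathcal E_j}H(S_A\mid Y_A)\Big]\ \ge\sum_{A\in\mathcal T'}e_A-k\varepsilon d.
\end{aligned}$$
The last step uses (5), (6) and $\sum_j|\mathcal J_j|\le kd$. Since $H(S')=h(Y)-h(\sigma G)+H(S'\mid Y)$,
$$H(S')\ge h(Y)-\sum_{A\in\mathcal T'}\log\omega_A-k\varepsilon d.\tag{7}$$

**Step 4: Concluding.** The vector $U=(\omega_A(X_A-\mu_A)/\sigma)_{A\in\mathcal T'}$ satisfies $|U|^2\le2^kd/(\sigma^2n)$. Let $\Sigma'$ be the restriction of $\Sigma$ to $\mathcal T'$. Lemma B.3 gives
$$h(Y)\ge\sum_{A\in\mathcal T'}\log\omega_A+\tfrac12\log\det(2\pi en\Sigma')-o(d).$$
By the Hadamard–Fischer inequality and (4), $\log\det(2\pi en\Sigma)\le\log\det(2\pi en\Sigma')+o(d)$. Combine these bounds with (7) and $H(S_n)\ge H(S')$, and let $\varepsilon\to0$. ∎

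### B.3 The Three Technical Lemmas

The first lemma uses decoupling in the manner of Costello et al. (2006).

**Lemma B.1 (Polynomials modulo one).** *Let $\mathcal L$ be a finite family of sets of size at most $k$, closed under taking subsets. Let $D_A$ count its members containing $A$. If the $Z_j$ are independent bits with means $f_j\in[\delta,1-\delta]$, then every $q=\sum_{A\in\mathcal L}\theta_AZ^A$ satisfies*
$$\mathbb E\|q\|^2\ge c\min\Big\{1,\sum_{A\in\mathcal L}\|\theta_A\|^2/D_A\Big\}.$$

*Proof.* Let $Z'$ be an independent copy of $Z$, and $y=Z-Z'$. The $y_j$ are independent and symmetric, with $\Pr(y_j\ne0)\in[\delta,1/2]$.

**Step 1: Systems of linear forms.** Let $u_i=\sum_jy_jv_{ij}$ and $s_i=\sum_j\|v_{ij}\|^2$. We have $8\|t\|^2\le1-\cos2\pi t\le2\pi^2\|t\|^2$. Independence gives $\mathbb E\cos2\pi u_i\le e^{-8\delta s_i}$, and so $\mathbb E\|u_i\|^2\ge c\min(1,s_i)$.

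Reducing the $v_{ij}$ to $[-1/2,1/2]$ and expanding the fourth power gives $\mathbb E\|u_i\|^4\le\min(1,3s_i^2)$. By Minkowski's inequality, $V=\sum_i\|u_i\|^2$ satisfies $\mathbb EV^2\le C(\mathbb EV)^2$. The Paley–Zygmund inequality then yields
$$\mathbb E\min\Big\{1,\sum_i\|u_i\|^2\Big\}\ge c\min\Big\{1,\sum_{i,j}\|v_{ij}\|^2\Big\}.\tag{8}$$

**Step 2: Top coefficients.** Suppose $q$ has degree at most $l$, where $1\le l\le k$. Partition the variables into $l$ parts, and call a set *transversal* if it has exactly one element in each. Averaging over random partitions, we can arrange that transversal sets carry at least a fraction $l!/l^l$ of $\sum_{|A|=l}\|\theta_A\|^2$.

Evaluate $q$ at the $2^l$ points that use either $Z$ or $Z'$ on each part. Each point has the law of $Z$, and the alternating sum of the values is $\sum_{A\text{ transversal}}\theta_Ay^A$. Apply (8) once for each part, conditionally on the remaining parts. This gives
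$$\mathbb E\|q\|^2\ge c\min\Big\{1,\sum_{|A|=l}\|\theta_A\|^2\Big\}.\tag{9}$$
For $l=0$, (9) is immediate.

**Step 3: Lowering the degree.** We may assume that $\psi=\mathbb E\|q\|^2$ is below a small constant. For $|B|=k$, let $g_B\in[-1/2,1/2]$ equal $\theta_B$ modulo one. By (9), $\sum_{|B|=k} g_B^2\le C\psi$.

The polynomial $\sum_{|B|=k}g_B(Z-f)^B$ has second moment at most $C\psi$. Subtract it from $q$, and discard the resulting integer coefficients in degree $k$. The remainder $\tilde q$ is supported on $\mathcal L$, has degree below $k$, and satisfies $\mathbb E\|\tilde q\|^2\le C\psi$. Repeating down to degree zero gives
$$\theta_A\equiv\sum_{B\supseteq A}g_B(-f)^{B\setminus A}\pmod1,\qquad\sum_{B\in\mathcal L}g_B^2\le C\psi.$$
By Cauchy–Schwarz, $\|\theta_A\|^2/D_A\le\sum_{B\supseteq A}g_B^2$. Summing over $A$ counts each $B$ at most $2^k$ times. ∎

**Lemma B.2 (Flatness at the lattice scale).** *For every $\varepsilon>0$ there is $\sigma>0$ such that (5) holds for all large $n$ and all light $j$.*

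*Proof.* Write $\mathcal J=\mathcal J_j$, $\mathcal F=\mathcal F_j$ and $r=|\mathcal J|$. We may assume $1\le r\le n^{1-\kappa}$. A member of $\mathcal T$ that contains a member of $\mathcal J$ lies in $\mathcal J$, so $\sum_{A\in\mathcal J}D_A\le2^kr$. Set
$$W=\big(\omega_A(S_A-\mathbb E[S_A\mid\mathcal F])\big)_{A\in\mathcal J},\qquad P(w)=\frac{\Pr(W=w\mid\mathcal F)}{\prod_{A\in\mathcal J}\omega_A}.$$
Given $\mathcal F$, the vector $W$ lies on a translate of $\prod_A\omega_A\mathbb Z$, and $\mathbb E[|W|^2\mid\mathcal F]\le2^kr$. Moreover,
$$\sum_{A\in\mathcal J}e_A-H(S_{\mathcal J}\mid Y_{\mathcal J},\mathcal F)=h(W+\sigma G\mid\mathcal F)+\mathbb E\log P(W).\tag{10}$$
We must bound the right side by $\varepsilon r$.

**Step 1: A Fourier envelope.** We have $S_{\mathcal J}=\sum_iZ_{ij}a_i$, where the $a_i=(Z_i^{A\setminus\{j\}})_{A\in\mathcal J}$ are i.i.d. and $\mathcal F$-measurable. Therefore
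$$\big|\mathbb E[e^{2\pi \mathrm i\langle\theta,S_{\mathcal J}\rangle}\mid\mathcal F]\big|\le\prod_{i=1}^n\big(1-c\|\langle\theta,a_i\rangle\|^2\big).$$
Apply Lemma B.1, conditionally on the latent vector, to the family $\{A\setminus\{j\}:j\in A\in\mathcal T\}$. Its weights are the same numbers $D_A$.

Let $\varphi(\zeta)=\mathbb E[e^{2\pi \mathrm i\langle\zeta,W\rangle}\mid\mathcal F]$ and $\Omega=\prod_A[-\frac1{2\omega_A},\frac1{2\omega_A}]$. Substituting $\theta_A=\omega_A\zeta_A$ gives
$$\mathbb E|\varphi(\zeta)|\le e^{-c_0|\zeta|^2}+e^{-c_0n}\qquad(\zeta\in\Omega)\tag{11}$$
for a constant $c_0>0$. At lattice points, $P(w)=\int_\Omega\varphi(\zeta)e^{-2\pi \mathrm i\langle\zeta,w\rangle}d\zeta$.

**Step 2: A signed kernel of small mass.** Fix $\rho\in(0,1/4)$ and a small $s\in(0,1/2)$, and put $J=\lfloor\rho r\rfloor$. Expand $\gamma_{s(1-u)}(w)$ as a power series in $u$. Let $\Lambda(w)$ be the sum of the coefficients of $u^0,\dots,u^J$. With $y=2\pi^2s|\zeta|^2$, its Fourier transform is
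$$\widehat\Lambda(\zeta)=e^{-y}\sum_{i\le J}y^i/i!=\Pr(\mathrm{Poisson}(y)\le J).$$
On the circle $|u|=\rho$ we have $|1-u|\ge1-\rho$ and $\operatorname{Re}\frac1{1-u}\ge\frac1{1+\rho}$. Cauchy's estimate gives
$$|\Lambda|\le M\gamma_{s(1+\rho)},\qquad M=\frac{\rho^{-J}}{1-\rho}\Big(\frac{1+\rho}{1-\rho}\Big)^{r/2}\le e^{Cr\rho\log(1/\rho)}.\tag{12}$$
This bound on $M$ does not depend on $s$.

Let $Q(w)=\mathbb E[\gamma_{s(1+\rho)}(w-W)\mid\mathcal F]$. Compare the inversion formulas for $P(w)$ and for $\mathbb E[\Lambda(w-W)\mid\mathcal F]$. At lattice points they give
$$P\le MQ+\eta,\qquad\eta=\int_\Omega|\varphi|(1-\widehat\Lambda)+\int_{\Omega^c}\widehat\Lambda.\tag{13}$$

**Step 3: Bounding the error.** For $B\ge1$, Markov's inequality gives $1-\widehat\Lambda\le B^{-\rho r}e^{By}$. Take $B=c_0/(4\pi^2s)$, which is at least one for small $s$. The first term of (11) then contributes at most $(Cs^\rho)^r$ to $\mathbb E\eta$. The second contributes at most $e^{-c_0n}n^{r/2}$.

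Outside $\Omega$ we have $|\zeta|^2\ge n/(4\log^2n)$. Since $\widehat\Lambda\le2^Je^{-y/2}$, the last integral in (13) is at most $(C/s)^re^{-sn/\log^2n}$. As $r\le n^{1-\kappa}$, these last two contributions are at most $s^r$ for large $n$, uniformly in $j$. Thus
$$\mathbb E\eta^{1/r}\le(\mathbb E\eta)^{1/r}\le Cs^\rho.\tag{14}$$

**Step 4: Passing to entropy.** Let $Q_0(w)=\prod_A\frac1{\pi(1+w_A^2)}$, and define the density $\tilde Q=(1-\rho)Q+\rho Q_0$. By (13),
$$\frac P{\tilde Q}\le\frac M{1-\rho}\Big(1+\frac\eta{\rho Q_0}\Big).$$
We have $\log(1+t)\le rt^{1/r}$ for $t\geq0$, and $Q_0(w)^{-1/r}\le\pi(1+|w|^2/r)$. Since $\eta$ is $\mathcal F$-measurable, (12) and (14) give
$$\mathbb E\log\frac{P(W)}{\tilde Q(W)}\le Cr\big(\rho\log(1/\rho)+s^\rho/\rho\big).$$

The function $\tilde Q(w)e^{|w|^2/(2s)}$ is a mixture of log-convex functions, so it is log-convex. The cross-entropy bound and Jensen's inequality give
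$$h(W+\sigma G\mid\mathcal F)\le-\mathbb E\log\tilde Q(W+\sigma G)\le-\mathbb E\log\tilde Q(W)+\frac{r\sigma^2}{2s}.$$
Hence (10) is at most $Cr\big(\rho\log(1/\rho)+s^\rho/\rho+\sigma^2/s\big)$. Choose $\rho$, then $s$, then $\sigma$ sufficiently small. ∎

The last lemma expresses the score of a noisy sum through Gaussian likelihood ratios. This idea is adapted from Bonis (2020).

**Lemma B.3 (Noisy sums).** *Suppose $\Delta_n\to0$. Let $U$ be a linear image of $X-\mu$ with $|U|^2\le bd/n$, where $b$ is fixed, and put $B=n\operatorname{Cov}(U)$. Then, for independent copies $U_i$,*
$$h(U_1+\dots+U_n+G)\ge\tfrac12\log\det(2\pi e(I+B))-o(d).$$

*Proof.* **Step 1: Large eigenvalues.** Fix $R>0$. Let $V$ be the projection of $U$ onto the eigenspaces of $B$ with eigenvalue at most $R$, and put $B_R=n\operatorname{Cov}(V)$. Given the noisy sum in these directions, the other directions have at least the entropy of their Gaussian noise. Discarding them therefore loses at most
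$$\tfrac12\sum_{\lambda_i(B)>R}\log(1+\lambda_i(B))\le bd\,\frac{\log(1+R)}{2R}.$$
It suffices to prove the lemma for $V$ at each fixed $R$. Constants may now depend on $b$ and $R$.

**Step 2: Poissonisation.** Put $Y_j=V_1+\dots+V_j+G$, and let $N\sim\mathrm{Poisson}(n)$. We have
$$0\le h(Y_{j+1})-h(Y_j)=I(V_{j+1};Y_{j+1})\le bd/(2n).$$
Convexity of relative entropy gives $\mathrm{KL}(Y_j\,\|\,Y_n)\le|j-n|\,bd/(2n)$. Hence
$$h(Y_N)=h(Y_N\mid N)+I(N;Y_N)\le h(Y_n)+bd/\sqrt n.$$
So it suffices to treat $Y=Y_N$. It is centred, with covariance $I+B_R$. Let $P$ be its density.

**Step 3: The score.** Define $F(g)=n\,\mathbb E[Ve^{\langle V,g\rangle-|V|^2/2}]$. For bounded $\psi$, Poisson size-biasing and a Gaussian shift give
$$\mathbb E[(Y-G)\psi(Y)]=n\,\mathbb E[V\psi(Y+V)]=\mathbb E[F(G)\psi(Y)],$$
where $V$ is a fresh copy. Since $\nabla\log P(Y)=-\mathbb E[G\mid Y]$, it follows that
$$Y+(I+B_R)\nabla\log P(Y)=\mathbb E[F(G)-B_RG\mid Y].$$
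Put $q=\langle V,V'\rangle$ for an independent copy $V'$, so that $|q|\le b\tau$. Using $\mathbb EV=0$ and integrating over $G$,
$$\mathbb E|F(G)-B_RG|^2=n^2\,\mathbb E[q(e^q-1-q)]\le C\,(n^2\mathbb Eq^2)^{1/2}(n^2\mathbb Eq^4)^{1/2}.$$

Here $n^2\mathbb Eq^2=\operatorname{tr}B_R^2\le Rbd$. The vector $V$ is the image of $y=(n\Sigma)^{-1/2}(X-\mu)$ under a map of norm at most $\sqrt R$. Therefore
$$n^2\mathbb Eq^4=n^2|\mathbb EV^{\otimes4}|^2\le R^4n^2|\mathbb Ey^{\otimes4}|^2=R^4d\Delta_n=o(d).$$
Now (F3) completes the proof. ∎

### B.4 Proof of Theorem 3.1

We have $\mathbb EK(x,X')=0$ and $n\mathbb EK(x,X')^2=m(x)$. By (3), $\Delta_n\le C(d/n)^2$. So $\Delta_n\to0$ whenever $d=o(n)$, and $\Delta_n\to0$ always implies $\Delta_n=o(d/n)$.

Let $\epsilon(x)=n\mathbb E|K(x,X')|^3$, which is bounded. If $\Delta_n\to0$, Cauchy–Schwarz gives
$$\mathbb E\epsilon(X)\le(d/n)\sqrt{\Delta_n}=o\big((d/n)^{3/2}\big).\tag{15}$$
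Under $H_0$, the score is $\ell=\sum_iK(x,X_i)-m(x)/2$. Put $\mathcal Z(x)=\mathbb E_0e^\ell$. Since $0\le\mathbb Ee^{K(x,X')}-1\le Cm(x)/n$,
$$\log\mathcal Z(x)=\sum_{j\ge3}\frac{n\,\mathbb EK(x,X')^j}{j!}+O(d^2/n^3).\tag{16}$$
The series is $O(\epsilon(x))$. Steps 1–3 assume $\Delta_n\to0$.

**Step 1: Information about one record.** Fix $\eta\in(0,1/2)$ and let $n'=\lfloor(1-\eta)n\rfloor$. Theorem 3.2 applies at both $n$ and $n'$, because $\Delta_{n'}=(n/n')^2\Delta_n$. By (F1),
$$I(X_1;S_n)\le\frac{H(S_n)-H(S_{n'})}{n-n'}=\frac{\frac d2\log(n/n')+o(d)}{n-n'}.$$
Letting $\eta\to0$ gives $I(X_1;S_n)\le(1+o(1))\,d/(2n)$.

**Step 2: Identifying the likelihood ratio.** Let $\mathbb P_1$ be the law of $(X_1,S_n)$, and $\mathbb P_0$ the product of its marginals. Then $d\mathbb P_1/d\mathbb P_0=L_n$ and $\mathbb E_{\mathbb P_1}\ell_n=d/(2n)$. By (15) and (16), $\mathcal Z:=\mathbb E\mathcal Z(X)=1+o(d/n)$. Therefore
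$$\mathrm{KL}\big(\mathbb P_1\,\big\|\,e^{\ell_n}\mathbb P_0/\mathcal Z\big)=I(X_1;S_n)-\frac d{2n}+\log\mathcal Z\le o(d/n).$$
Pinsker's inequality gives (1).

**Step 3: The trade-off function.** For a nonnegative integrable variable $R$, let $\Psi_R(\alpha)$ be the maximum of $\mathbb E[\psi R]$ over randomised tests $\psi$ with $\mathbb E\psi\le\alpha$. By the Neyman–Pearson lemma,
$$\Psi_R(\alpha)=\inf_{u\ge0}\{u\alpha+\mathbb E(R-u)^+\}.$$
It is thus $1$-Lipschitz in the law of $R$ for $W_1$. Under $H_0$, $\Psi_{L_n}=\mathrm{Pow}_n(\cdot,x)$. For $\tilde\ell\sim\mathcal N(-m(x)/2,m(x))$, the function $\Psi_{e^{\tilde\ell}}$ is the Gaussian curve in (2).

By (F4), we can couple $\ell$ and $\tilde\ell$ so that
$$\mathbb E|\ell-\tilde\ell|\le\min\big\{C\epsilon(x)/m(x),\,2\sqrt{m(x)}\big\}\le C\epsilon(x)^{1/3}.$$
Also $\mathbb E|\ell-\tilde\ell|^2\le4m(x)$, and $\mathbb Ee^{4\ell}+\mathbb Ee^{4\tilde\ell}\le C$ by (3). Hölder's inequality gives
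$$\mathbb E|e^\ell-e^{\tilde\ell}|\le\mathbb E\big[|\ell-\tilde\ell|(e^\ell+e^{\tilde\ell})\big]\le C\epsilon(x)^{1/6}m(x)^{1/4}.$$
By (3) and (15), its average over $x$ is $o(\sqrt{d/n})$. Together with (1), this proves (2).

Thresholding $\ell$ at level $\alpha$ attains $\Psi_{e^\ell}(\alpha)$. Its true power differs from this by at most $\mathbb E_0|L_n-e^\ell|$. The leakage formula follows by maximising over $\alpha$ and applying Markov's inequality.

**Step 4: Necessity.** Assume (1). Passing to subsequences, we may suppose that $d/n$ is bounded away from zero. Since $\mathbb E_0L_n=1$ for each target, $\mathbb E|\mathcal Z(X)-1|\to0$. As $\log\mathcal Z(x)$ is bounded, $\mathbb E\log\mathcal Z(X)\to0$.

With $y=(n\Sigma)^{-1/2}(X-\mu)$, every moment $\mathbb EK(X,X')^j=|\mathbb Ey^{\otimes j}|^2$ is nonnegative. Averaging (16) therefore forces $n\mathbb EK^4\to0$, and so $\Delta_n\to0$. ∎

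### B.5 The Overlap Condition, Proof of Proposition 3.3

With $y$ as above, write $y=b+w$, where $b=\mathbb E[y\mid f]$, and put $V_f=\operatorname{Cov}(y\mid f)$. By (3), the quantities $|y|^2$, $|b|^2$ and $\operatorname{tr}V_f$ are at most $Cd/n$. Each value $f_0$ satisfies $\Pr(f=f_0)V_{f_0}\preceq I/n$, so $\mathbb E\|V_f\|_{\mathrm{op}}\le M/n$. Decompose
$$K(X,X')=\langle b,b'\rangle+\langle b,w'\rangle+\langle w,y'\rangle.$$

The matrix $\mathbb Ebb^\top\preceq I/n$ has rank at most $M$. Hence $\mathbb E\langle b,b'\rangle^4\le C(d/n)^2M/n^2$. For $u=y'$ or $u=b'$, we have $\mathbb Euu^\top\preceq I/n$, and (F5) gives
$$\mathbb E\langle w,u\rangle^4\le C\,\mathbb E(u^\top V_fu)^2\le\frac{Cd}{n^2}\,\mathbb E\big[\|V_f\|_{\mathrm{op}}\operatorname{tr}V_f\big]\le C(d/n)^2M/n^2.$$
This proves the bound.

For the example, take $k=1$, $\delta<1/2$ and $d=n$ a power of two. Let $f$ be uniform on the $2n$ vectors $\frac12\mathbf 1\pm(\frac12-\delta)v$, with $v$ a row of a Hadamard matrix. Then $\Sigma=I/4$. Given $f=f'$, which has probability $1/(2n)$, the mean of $K$ is $(1-2\delta)^2$. So $\Delta_n\ge(1-2\delta)^8/2$. ∎

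Finally we verify the interpretation given in Section 3, for $d\asymp n$. If $n\mathbb EK^4\to0$, a union bound shows that $\max_{i\geq2}|K(X_1,X_i)|\to0$ in probability. Conversely, that convergence forces $n\Pr(|K(X,X')|>\varepsilon\mid X)\to0$ in probability for each $\varepsilon>0$. This variable is at most $C/\varepsilon^2$, so its mean also vanishes. Hence $n\mathbb EK^4\le\tau\varepsilon^2+o(1)$.

### B.6 Proof of the Upper Bound in Theorem 4.1

Put $r=n/(d\log n)$, so that $r\to\infty$ and $\log r\sim\log(n/d)$. We show, uniformly in $\mathcal D$, that $\mathbb E\xi_n\le(1+o(1))(2\pi r\log r)^{-1/2}$.

**Step 1: Poissonisation.** Append a coordinate equal to one to every record. For a finite measure $\nu$ on the support of $\mathcal D$, let $T_\nu$ be the sum of a Poisson sample of intensity $\nu$. Define
$$\mathcal I_\nu(x)=\mathrm{KL}(T_\nu+x\,\|\,T_\nu).$$
By data processing, this and $\mathrm{TV}(T_\nu+x,T_\nu)$ are nonincreasing in $\nu$. The mass function $P$ of $T_\nu$ satisfies $\partial P(s)/\partial\nu(x)=P(s-x)-P(s)$. Hence, for $\nu(x)>0$,
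$$\partial H(T_\nu)/\partial\nu(x)=\mathcal I_\nu(x).\tag{17}$$

Set $\lambda=n-n^{2/3}$ and $T=T_{\lambda\mathcal D}$. By (F2), $H(T)\le(1+o(1))\,\lambda/(2r)$.

The last coordinate of $T$ is the sample size $N$. For a fresh record $X'$, we therefore have $\mathrm{TV}(T+x,T+X')=\mathbb E\xi_{N+1}(x)$. This is at least $\Pr(N<n)\,\xi_n(x)$, because $\xi_j(x)$ is nonincreasing in $j$. Also $\mathrm{TV}(T+X',T)\le\mathrm{TV}(N+1,N)=O(n^{-1/2})$. Thus
$$\xi_n(x)\le(1+o(1))\,\mathrm{TV}(T+x,T)+O(n^{-1/2}).$$
The last term is negligible since $d\to\infty$.

**Step 2: Removing exposed types.** We use a potential argument, as Dunagan and Vempala (2004) do for outlier removal, with entropy as the potential. Put $\beta=(\log r)^2/r$ and start with $\mathcal C=\operatorname{supp}\mathcal D$. While some $x\in\mathcal C$ has $\mathcal I_{(\lambda/2)\mathcal D|_{\mathcal C}}(x)>\beta$, delete it from $\mathcal C$.

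By (17) and monotonicity, deleting $x$ lowers the entropy by at least $\beta\lambda\mathcal D(x)/2$. At termination,
$$\mathcal D(\mathcal C^c)\le2H(T)/(\beta\lambda)=O(1/\log^2r).$$
The same two facts give $\mathbb E\,\mathcal I_{\lambda\mathcal D}(X)\le H(T)/\lambda$. By Pinsker's inequality and Cauchy–Schwarz, deleted targets contribute $O(1/(\sqrt r\log r))$ to the average leakage, which is negligible.

Write $T_t=T_{t\mathcal D|_{\mathcal C}}$, viewed as a process with independent increments. For $x\in\mathcal C$, put $a(x)=\mathrm{TV}(T_\lambda+x,T_\lambda)$. Then
$$\mathrm{TV}(T+x,T)\le a(x)\le\sqrt\beta.$$

**Step 3: Projecting a test onto a smaller sample.** This step refines the variance contraction of Dembo et al. (2001). For a set $E$, let $F(s)=\Pr(s+T_\lambda-T_t\in E)$. Apply (F6) to $g=\mathbf 1\{T_\lambda\in E\}$. The coefficients of $g_1$ are at most $\sqrt\beta$ in absolute value. With $v=\mathbb Eg_1^2$, (F4) gives
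$$v=\mathbb E[gg_1]\le\mathbb Eg_1^+\le\sqrt{v/(2\pi)}+C\sqrt\beta.$$
So $v\le1/(2\pi)+C\sqrt\beta$, and
$$\operatorname{Var}F(T_t)\le v_t:=\frac t\lambda\Big(\frac1{2\pi}+C\sqrt\beta+\frac t\lambda\Big).$$
Using the set $E-x$ gives the same bound for $\operatorname{Var}F(T_t+x)$. Choose $E$ to attain $a(x)$. Then the means of $F(T_t+x)$ and $F(T_t)$ differ by $a(x)$.

**Step 4: Summing over scales.** Let $P_0$ and $P_1$ be the laws of $T_t$ and $T_t+x$, and put $P_u=(1-u)P_0+uP_1$. Taylor's formula and Cauchy–Schwarz give (compare Nishiyama and Sason, 2020)
$$\mathrm{KL}(P_1\|P_0)=\int_0^1(1-u)\sum_s\frac{(P_1(s)-P_0(s))^2}{P_u(s)}\,du\ge\int_0^1\frac{(1-u)\,a(x)^2}{\operatorname{Var}_{P_u}F}\,du\ge\frac{a(x)^2}{2(v_t+\beta)}.$$
For $t/\lambda\in[\beta\log r,\,1/\log r]$, this is at least $(\pi-o(1))\,a(x)^2\lambda/t$. The integral of $dt/t$ over that range is $(1+o(1))\log r$. By (17),
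$$H(T)\ge H(T_\lambda)=\int_0^\lambda\sum_{x\in\mathcal C}\mathcal D(x)\,\mathcal I_{t\mathcal D|_{\mathcal C}}(x)\,dt\ge(\pi-o(1))\,\lambda\log r\sum_{x\in\mathcal C}\mathcal D(x)a(x)^2.$$
Thus $\sum_{x\in\mathcal C}\mathcal D(x)a(x)^2\le(1+o(1))/(2\pi r\log r)$. Cauchy–Schwarz completes the proof. ∎

### B.7 Proof of the Lower Bounds in Theorem 4.1

The construction combines the Möbius method of Lindström (1965) with chained coefficients, in the spirit of Alon and Vu (1997).

**Step 1: Building blocks.** Let $L=\lfloor\log_2(d/\log d)\rfloor$. Split all but $o(d)$ coordinates into blocks of size $2^L$, and index each block by the subsets of $[L]$. Every type will be supported on one block. For a vector $F$ on a block, put
$$\widehat F(A)=\sum_{B\subseteq A}(-1)^{|B|}F(B).$$

Let $a=\lfloor L/2-L^{2/3}\rfloor$. All but $o(2^L)$ sets have size at least $a+2$. Group these sets by their size and smallest element, which gives at most $L^2$ groups.

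Consider a group $A_0,\dots,A_{g-1}$ with smallest element $j$. For $\iota\in\{0,1\}$ and an integer $1\le w\le2^a$, choose $w$ even-sized subsets $E$ of $A_i$ with $\mathbf 1\{j\in E\}=\iota$. There are $2^{|A_i|-2}\ge2^a$ to choose from. Let $F[i,\iota,w](B)$ be the indicator that $B\cap A_i$ is one of the chosen sets. Its transform equals $w$ at $A_i$ and vanishes at every $A\not\subseteq A_i$.

**Step 2: The types.** Given an integer $b\ge1$, define
$$u_i=F[i-1,0,2^a]+F[i,1,1]\qquad(1\le i<g),$$
$$v_l=F\big[i_l,1,2^{lb-i_la}\big],\quad i_l=\lfloor lb/a\rfloor\qquad(0\le l<\lfloor ga/b\rfloor).$$
The two terms of $u_i$ have disjoint supports, so all types are binary vectors. Their transforms show that they are distinct. Over all groups and blocks, the number of types is $N=(1+o(1))\,d\,(1+a/b)$. Let $\mathcal D$ be uniform on them.

**Step 3: Decoding.** Write $\#u$ for the number of records of type $u$. Suppose every $\#v_l$ lies in a known window of $2^b$ consecutive integers. Process the groups in decreasing order of set size, subtracting from the release the types already decoded. For the current group, the remainder $S$ satisfies
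$$\widehat S(A_i)=\#u_i+2^a\,\#u_{i+1}+\sum_{l:\,i_l=i}2^{lb-ia}\,\#v_l,\tag{18}$$
with $\#u_0=\#u_g=0$. The $u$-counts cancel in the combination
$$\sum_i(-2^a)^i\,\widehat S(A_i)=\sum_l(-1)^{i_l}2^{lb}\,\#v_l.$$
Successive reduction modulo $2^b$ recovers all $\#v_l$, and (18) then gives all $\#u_i$. This takes polynomial time.

**Step 4: Choosing $b$.** For part (a), take $b=\lceil\log_2(\sqrt{n/d}\,\log n)\rceil$. Then $N\sim d\log n/\log(n/d)$. Centre the windows at $n/N$. By Bernstein's inequality, decoding fails with probability $o(1/n)$ under either hypothesis. Comparing the count of the target's type with $n/N$ achieves, up to this error, the advantage
$$\mathrm{TV}\Big(1+\mathrm{Bin}\big(n-1,\tfrac1N\big),\mathrm{Bin}\big(n,\tfrac1N\big)\Big)=\frac N{2n}\,\mathbb E\Big|\mathrm{Bin}\big(n,\tfrac1N\big)-\frac nN\Big|\sim\sqrt{\frac N{2\pi n}}.$$

For part (b), take $b=\lceil\log_2\log d\rceil$ and the windows $\{0,\dots,2^b-1\}$. Then $N\asymp d\log d/\log\log d$, so $n/N\to0$. Decoding fails with probability at most $N/(2^b-1)!=o(1)$. Declare membership when the target's type occurs. The advantage is at least $1-n/N-o(1)$, which tends to one. ∎
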